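\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}

\title{Factor Two for Min Max Correlation Clustering\\ with Hard Negative Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Min Max correlation clustering on complete graphs when no cluster may contain a negative edge, the model known as cluster deletion. The objective is the largest number of disagreements at a vertex of a given set $R$, and $R=V$ is the usual Min Max objective. We give a deterministic, combinatorial $(2+\eps)$-approximation that runs in time $(1/\eps)^{O(1/\eps)}n^{O(1)}$. The best earlier guarantee was $5$, by rounding a linear program. For general $R$, the factor $2$ is optimal under the Unique Games Conjecture, and that linear program has integrality gap at least $3$. Our main tool is an inequality for common neighborhoods, proved by an exchange argument of the kind used for Kneser's addition theorem.
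\end{abstract}

\section{Introduction}

An instance of correlation clustering is a complete graph on a set $V$ of $n$ vertices, with every edge labeled positive or negative \cite{BBC}. A partition of $V$ disagrees with a positive edge if it cuts the edge, and with a negative edge if it does not. Let $y(v)$ count the disagreements at $v$. The \emph{Min Max} objective of Puleo and Milenkovic \cite{PM} is $\max_v y(v)$. It asks that no single vertex be badly served.

Often a negative label is a prohibition: two records are known to describe different people, or two agents cannot be placed together. Every cluster must then be a clique of positive edges, and we call such a partition a \emph{clique partition}. This model is called \emph{cluster deletion} \cite{SST}. In \emph{Min Max cluster deletion} we are also given a nonempty set $R\subseteq V$ of \emph{protected} vertices, and we seek a clique partition that minimizes $\max_{v\in R}y(v)$. The main case is $R=V$. Measuring errors on only part of the graph goes back to the one-sided objective in \cite{PM}.

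The first algorithms for Min Max objectives rounded a linear program \cite{PM,CGS,KMZ}. Davies, Moseley, and Newman \cite{DMN23} showed that, at a loss in the constant, its solution can be replaced by a formula in the sizes of pairwise neighborhood intersections. They asked when observable combinatorial properties of an instance can replace the solving of an LP in this way. Later combinatorial algorithms \cite{HIA,CRS} also compare neighborhoods two at a time. None of these combinatorial algorithms respects hard negative edges. To our knowledge, the best guarantee for Min Max cluster deletion is still the factor $5$ that follows from the rounding of Kalhan, Makarychev, and Zhou \cite{KMZ} (see Section~\ref{sec:lp}).

A single protected vertex already faces a Vertex Cover problem, since it must give up an endpoint of every negative edge in its neighborhood. With many protected vertices these problems interact. The vertices compete for the same neighbors, and they may have to share clusters. We show that this interaction costs essentially nothing in the approximation ratio.

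\subsection{Our contributions}

Throughout, $0<\eps\le 1$.

\begin{theorem}\label{thm:main}
There is a deterministic $(2+\eps)$-approximation for Min Max cluster deletion, with any protected set, that runs in time $(1/\eps)^{O(1/\eps)}n^{O(1)}$.
\end{theorem}

The algorithm only intersects neighborhoods and computes bipartite matchings. Taking $\eps=\log\log n/\log n$ gives ratio $2+o(1)$ in polynomial time.

We derive Theorem~\ref{thm:main} from a statement about individual budgets. Let $N_v$ consist of $v$ and its positive neighbors. Integer budgets $0\le b(v)\le |N_v|$ are \emph{feasible} if some clique partition has $y(v)\le b(v)$ for all $v$.

\begin{theorem}\label{thm:budgets}
Given budgets $b$, in time $(1/\eps)^{O(1/\eps)}n^{O(1)}$ one can either correctly report that they are infeasible, or find a clique partition in which every vertex $w$ satisfies at least one of the following:
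\begin{enumerate}
\item[(a)] $y(w)\le(2+\eps)b(w)$;
\item[(b)] there is $v\in N_w$ with $|N_v|>2b(v)$ such that
\[
y(w)\le\min\bigl\{\,b(w)+b(v),\ \ 2b(v)+|N_w|-|N_v|\,\bigr\}.
\]
\end{enumerate}
\end{theorem}

This also covers the objective that measures the \emph{fraction} of its neighborhood that a vertex loses.

\begin{corollary}\label{cor:relative}
The ratio and run-time of Theorem~\ref{thm:main} also hold for minimizing $\max_{v\in R}y(v)/|N_v|$ over clique partitions.
\end{corollary}

Finally, two short constructions show that the factor in Theorem~\ref{thm:main} is the right one, and that comparing with the standard LP cannot give it.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] A polynomial-time $\alpha$-approximation for Min Max cluster deletion gives one for Vertex Cover. For every fixed $\eta>0$, this holds even if at most $n^{\eta}$ vertices are unprotected.
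\item[(ii)] The metric LP for Min Max cluster deletion has integrality gap at least $3-o(1)$. When $R=V$, its gap is at least $2-o(1)$.
\end{enumerate}
\end{theorem}

Under the Unique Games Conjecture, Vertex Cover is NP-hard to approximate within any constant below $2$ \cite{KR}. A recent preprint \cite{OAI} announces this hardness unconditionally. Given either, the approximation threshold of Min Max cluster deletion with a protected set is exactly $2$.

Our results have two limits. The hardness in part (i) needs some unprotected vertices, so we do not determine the threshold for $R=V$. Also, we do not improve the ratio for Min Max correlation clustering with soft negative edges.

\subsection{Related work}

With soft negative edges, LP rounding gave ratios $48$ \cite{PM}, $7$ \cite{CGS}, and $5$ \cite{KMZ} for the Min Max objective. The correlation metric of \cite{DMN23} gave the first combinatorial algorithm, with ratio $40$. It later led to clusterings that are good for all $\ell_p$ norms at once \cite{DMN24}.

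The closest work to ours is that of Heidrich, Irmai, and Andres \cite{HIA} and of Cao, Roche, and Su \cite{CRS}, who obtain ratios $4$ and $3$ with soft negative edges. For a guess $D$ of the optimum, both use the observation from \cite{HIA} that two vertices with more than $2D$ common neighbors must share a cluster. Together with a companion rule for separating two vertices, this determines the optimal clustering on vertices of degree above $3D$ \cite{CRS}. Below that degree the clustering is not determined, as the two perfect matchings of an even cycle show. Our merging rule is an analogue of their observation for larger families, and it is useful down to degree $(2+\eps)D$.

For the total number of disagreements, cluster deletion has a $2$-approximation due to Veldt, Gleich, and Wirth \cite{VGW}. Cao and Xu \cite{CXhard} proved that it is as hard to approximate as Vertex Cover; see also the independent work \cite{AKV,Adr}. Our proof of Theorem~\ref{thm:lower}(i) uses the construction of Cao and Xu, which adds universal vertices. They also give a $(2+\eps)$-approximation for the total under general hard constraints \cite{CXalg}. These algorithms do not bound the cost of an individual vertex. Komusiewicz and Uhlmann \cite{KU} studied the exact complexity of cluster deletion with a bound on the deletions at each vertex.

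We borrow two classical ideas. Our cores are a variant of the Nemhauser--Trotter decomposition for Vertex Cover \cite{NT}, in its formulation by critical independent sets \cite{Zhang}. The exchange in Lemma~\ref{lem:split}, which passes to an intersection and a union, is modeled on the $e$-transform in the proof of Kneser's addition theorem (see \cite[Section 5.1]{TV}). Our proofs use no results from these sources.

\section{Notation and Preliminaries}

For $A\subseteq V$, let $\Gamma(A)=\bigcap_{v\in A}N_v$ be its common neighborhood, with $\Gamma(\emptyset)=V$. Then $B\subseteq\Gamma(A)$ if and only if $A\subseteq\Gamma(B)$, and $A$ is a clique if and only if $A\subseteq\Gamma(A)$. If $C(v)$ is the cluster of $v$ in a clique partition, then $y(v)=|N_v|-|C(v)|$.

\begin{fact}\label{fact:uncross}
If $B\subseteq\Gamma(A)$, then $A\cup B\subseteq\Gamma(A\cap B)$. In particular, $A\cap B$ is a clique.
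\end{fact}

\begin{proof}
We have $B\subseteq\Gamma(A)\subseteq\Gamma(A\cap B)$ and $A\subseteq\Gamma(B)\subseteq\Gamma(A\cap B)$.
\end{proof}

\begin{fact}\label{fact:konig}
Given $A\subseteq B\subseteq V$, one can in polynomial time maximize $|S|+|T|$ subject to $S\subseteq A$ and $S\subseteq T\subseteq B\cap\Gamma(S)$.
\end{fact}

\begin{proof}
First drop the condition $S\subseteq T$. What remains is the maximum independent set problem in the bipartite graph of negative edges between disjoint copies of $A$ and $B$. By K\H{o}nig's theorem, a maximum matching solves it. Now replace the solution $(S,T)$ by $(S\cap T,S\cup T)$. The value is unchanged, and by Fact~\ref{fact:uncross} all the conditions hold.
\end{proof}

\paragraph{Budgets and levels.}
Fix budgets $b$, and put
\[
s(v)=|N_v|-b(v),\qquad r(v)=|N_v|-2b(v)=2s(v)-|N_v|.
\]
So $v$ needs a cluster of size $s(v)$ to meet its budget, and one of size $r(v)$ to meet twice its budget. For nonempty $X\subseteq V$, let $s(X)=\max_{v\in X}s(v)$. For an integer $\lambda$, which we call a \emph{level}, let
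\[
V_\lambda=\{w\in V: s(w)\le\lambda\}.
\]

A vertex is \emph{active} if $|N_v|>(2+\eps)b(v)$. An inactive vertex satisfies Theorem~\ref{thm:budgets}(a) in every clique partition. Let $k=\lceil 1+2/\eps\rceil$. Every active vertex $v$ has
\begin{equation}\label{eq:active}
r(v)>\frac{\eps}{2+\eps}\,|N_v|\ge\frac{|N_v|}{k}.
\end{equation}

When the budgets are feasible, we fix a clique partition that meets them and call its clusters the \emph{reference clusters}. The algorithm does not know them, and every statement about them assumes feasibility. We write $C^*(v)$ for the reference cluster of $v$. Since $|C^*(v)|\ge s(v)$ for all $v$,
\begin{equation}\label{eq:level}
C\subseteq V_{|C|}\qquad\text{for every reference cluster }C.
\end{equation}
A set is \emph{sound} if it lies inside one reference cluster.

\paragraph{Cores and demands.}
A \emph{group} is a nonempty clique of active vertices.

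\begin{definition}\label{def:core}
Let $g$ be a group. Among all levels $\ell$ with $s(g)\le\ell\le n$ and all cliques $K\subseteq\Gamma(g)\cap V_\ell$, fix a pair $(K_g,\ell_g)$ that maximizes
\[
|K|+|\Gamma(g)\cap\Gamma(K)|-\ell .
\]
We call $K_g$ the \emph{core} of $g$. The \emph{demand} of $g$ is $q(g)=s(g)+\ell_g-|\Gamma(g)|$.
\end{definition}

For a family $\cX$ of groups we write $q(\cX)=\sum_{g\in\cX}q(g)$.

\paragraph{The capacity.}
The next quantity tells the algorithm which groups to merge.

\begin{definition}\label{def:capacity}
Let $X,Y\subseteq V$ with $X\neq\emptyset$. A \emph{witness} for $X$ (relative to $Y$) is a tuple $(S,T,\kappa,\lambda)$ of two sets and two levels such that
\[
s(X)\le\kappa\le\lambda\le n,\qquad
S\subseteq T\subseteq\Gamma(X)\cap\Gamma(S),\qquad
S\subseteq V_\kappa\setminus Y,\qquad T\subseteq V_\lambda .
\]
Its \emph{value} is $\kappa+\lambda-|S|-|T|$. The \emph{capacity} $c_Y(X)$ is the least value of a witness for $X$, and a witness of this value is \emph{optimal}.
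\end{definition}

Witnesses exist, since we may take $S=T=\emptyset$. Cores and optimal witnesses can be computed in polynomial time by trying all levels and applying Fact~\ref{fact:konig}. For a core, use $A=\Gamma(g)\cap V_\ell$ and $B=\Gamma(g)$, and let $K=S$. For a witness, use $A=(\Gamma(X)\cap V_\kappa)\setminus Y$ and $B=\Gamma(X)\cap V_\lambda$. We fix one deterministic routine for each task.

\section{Technical Overviews}

\subsection{LP relaxation}\label{sec:lp}

The \emph{metric LP} chooses a semi-metric $x:V\times V\to[0,1]$ with $x_{uv}=1$ on every negative edge, and minimizes
\[
\max_{v\in R}\ \sum_{u\in N_v}x_{uv}.
\]
The rounding of \cite{KMZ} returns a partition in which each vertex pays at most $5$ times its fractional cost. Each of its clusters lies in a ball of radius $2/5$, and so contains no negative edge. This gives the $5$-approximation mentioned above. We use the LP neither in our algorithm nor in its analysis.

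\subsection{Combinatorial algorithm}

We maintain a partition of the active vertices into groups, starting from singletons. We try to give each group $g$ its own $q(g)$ vertices from its core. This is a bipartite matching problem, and a solution yields the desired partition. If there is none, we find several groups that must lie in the same reference cluster, and we merge them.

To see why such groups exist, consider a simplified setting. Every active vertex has budget $D$ and a neighborhood of size $2D+\delta$, and its reference cluster has size $s=D+\delta$. Each group $g$ only asks for $\delta$ arbitrary vertices of $\Gamma(g)$. If no reference cluster contains more than $s/\delta$ groups, then the groups can divide up their reference clusters, and the matching exists.

Otherwise there are $m$ groups whose common neighborhood $T$ satisfies
\begin{equation}\label{eq:toy}
|T|\ge s\qquad\text{and}\qquad m\delta>2s-|T|.
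\end{equation}
The algorithm can test this condition. Take a minimal family that satisfies it, and suppose that it is spread over $t\ge2$ reference clusters $C_1,\dots,C_t$, with $m_i$ groups in $C_i$. The common neighborhood of the groups in $C_i$ contains $T\cup C_i$. By minimality,
\[
m_i\delta\le 2s-|T\cup C_i|=s-|T|+|T\cap C_i|.
\]
Summing gives $m\delta\le t(s-|T|)+|T|\le 2s-|T|$, which contradicts \eqref{eq:toy}. So a minimal family can safely be merged.

The full problem adds two difficulties. First, the vertices given to a group must form a clique. We therefore draw them from the core, which may miss most of the group's reference cluster. The sets $S$ and $Y$ in Definition~\ref{def:capacity} account for this. Second, a vertex given to a group may itself be active and need a larger cluster than the group does. The levels account for this. With both changes, $2s-|T|$ becomes the capacity $c_Y$. Section~\ref{sec:properties} proves the inequalities that we need, and Section~\ref{sec:algorithm} turns them into an algorithm.

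\section{Properties of Cores and Capacities}\label{sec:properties}

Fix any set $Y\subseteq V$ for this section.

\subsection{Bounding the demand and the capacity}

We first check that the demand of a group is large enough for the vertices of its core.

\begin{proposition}\label{prop:demand}
Every group $g$ satisfies $g\subseteq K_g$. For all $v\in g$ and $w\in K_g$,
\[
q(g)\ge r(v)>0\qquad\text{and}\qquad q(g)\ge s(w)-b(v).
\]
\end{proposition}

\begin{proof}
The set $K_g\cup g$ is a clique in $\Gamma(g)\cap V_{\ell_g}$, and $\Gamma(g)\cap\Gamma(K_g\cup g)=\Gamma(g)\cap\Gamma(K_g)$. So maximality in Definition~\ref{def:core} forces $g\subseteq K_g$.

Next, $s(g)-|\Gamma(g)|\ge s(v)-|N_v|=-b(v)$ and $\ell_g\ge s(w)$. Adding these gives $q(g)\ge s(w)-b(v)$. Taking $w=v$ gives $q(g)\ge r(v)$, which is positive by \eqref{eq:active}.
\end{proof}

The next two propositions bound the capacity from above and from below.

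\begin{proposition}\label{prop:upper}
If a nonempty set $X$ lies in a reference cluster $C$, then $c_Y(X)\le|C\cap Y|$.
\end{proposition}

\begin{proof}
Since $C$ is a clique and \eqref{eq:level} holds, $(C\setminus Y,\,C,\,|C|,\,|C|)$ is a witness for $X$. Its value is $|C|-|C\setminus Y|$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $g$ is a group with $K_g\subseteq Y$, then $c_Y(g)\ge q(g)$.
\end{proposition}

\begin{proof}
Let $(S,T,\kappa,\lambda)$ be a witness for $g$. Put
\[
L=\Gamma(g)\cap\Gamma(K_g),\qquad A=K_g\cup S,\qquad B=L\cap T.
\]
Both $A$ and $B$ lie in $\Gamma(g)$, and $B\subseteq\Gamma(K_g)\cap\Gamma(S)=\Gamma(A)$. By Fact~\ref{fact:uncross}, the set $K'=A\cap B$ is a clique and $A\cup B\subseteq\Gamma(g)\cap\Gamma(K')$. Moreover, $K'\subseteq T\subseteq V_\lambda$ and $s(g)\le\lambda\le n$. So $(K',\lambda)$ is one of the pairs considered in Definition~\ref{def:core}. Hence
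\begin{equation}\label{eq:compete}
|A|+|B|-\lambda=|A\cap B|+|A\cup B|-\lambda\le|K_g|+|L|-\ell_g .
\end{equation}
The set $S$ avoids $Y$ and therefore avoids $K_g$, so $|A|=|K_g|+|S|$. Since $L,T\subseteq\Gamma(g)$, we have $|B|\ge|L|+|T|-|\Gamma(g)|$. Substituting both into \eqref{eq:compete} gives
\[
\lambda-|S|-|T|\ge\ell_g-|\Gamma(g)|.
\]
Adding $\kappa\ge s(g)$ shows that the witness has value at least $q(g)$.
\end{proof}

\subsection{The splitting inequality}

The following lemma is the main step of the paper.

\begin{lemma}\label{lem:split}
Let $(S,T,\kappa,\lambda)$ be an optimal witness for a nonempty set $X$. Let $C_1,\dots,C_t$ be the reference clusters that meet $X$. Then
\[
\sum_{i=1}^t c_Y(X\cap C_i)\ \le\ c_Y(X)+(t-2)\bigl(\lambda-|T|\bigr).
\]
In particular, if $X$ is sound, then $\lambda\le|T|$.
\end{lemma}

\begin{proof}
Write $X_i=X\cap C_i$ and $m_i=|C_i|$. We claim that
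\[
W_i=\bigl(S\cap C_i,\ \ T\cup C_i,\ \ \min\{\kappa,m_i\},\ \ \max\{\lambda,m_i\}\bigr)
\]
is a witness for $X_i$. The conditions of Definition~\ref{def:capacity} hold for the following reasons.
\begin{itemize}
\item We have $s(X_i)\le s(X)\le\kappa$, and $s(X_i)\le m_i$ by \eqref{eq:level}. The two levels of $W_i$ are in order and are at most $n$.
\item Both $T$ and $C_i$ lie in $\Gamma(X_i)\cap\Gamma(S\cap C_i)$. For $T$, this follows from $T\subseteq\Gamma(X)\cap\Gamma(S)$. For $C_i$, it holds because $C_i$ is a clique containing $X_i$ and $S\cap C_i$.
\item By \eqref{eq:level}, $S\cap C_i\subseteq V_{\min\{\kappa,m_i\}}\setminus Y$ and $T\cup C_i\subseteq V_{\max\{\lambda,m_i\}}$.
\end{itemize}

Let $\nu_i$ be the median of $\kappa$, $\lambda$ and $m_i$, so that $\kappa\le\nu_i\le\lambda$. The two levels of $W_i$ are the least and the greatest of these three numbers, so their sum is $\kappa+\lambda+m_i-\nu_i$. Since $S\subseteq T$,
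\[
|S\cap C_i|+|T\cup C_i|=|T|+m_i-|(T\setminus S)\cap C_i|.
\]
Computing the value of $W_i$, we obtain
\begin{equation}\label{eq:child}
c_Y(X_i)\le\kappa+\lambda-\nu_i-|T|+|(T\setminus S)\cap C_i|.
\end{equation}

Let $\nu=\max_i\nu_i$. Every $\nu_i$ is at least $\kappa$, so
\begin{equation}\label{eq:medians}
\sum_{i=1}^t\nu_i\ge\nu+(t-1)\kappa .
\end{equation}

It remains to bound the last term of \eqref{eq:child}. Since $S\subseteq V_\kappa\subseteq V_\nu$, the tuple $(S,T\cap V_\nu,\kappa,\nu)$ is a witness for $X$. Comparing it with the optimal witness gives $|T\cap V_\nu|\le\nu-\lambda+|T|$. Also $\min\{\lambda,m_i\}\le\nu_i\le\nu$, so $T\cap C_i\subseteq V_\nu$ for each $i$. The sets $(T\setminus S)\cap C_i$ are thus disjoint subsets of $(T\cap V_\nu)\setminus S$, and
\begin{equation}\label{eq:pieces}
\sum_{i=1}^t|(T\setminus S)\cap C_i|\le|T\cap V_\nu|-|S|\le\nu-\lambda+|T|-|S|.
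\end{equation}

Summing \eqref{eq:child} over $i$ and using \eqref{eq:medians} and \eqref{eq:pieces},
\begin{align*}
\sum_{i=1}^t c_Y(X_i)
&\le t(\kappa+\lambda-|T|)-\nu-(t-1)\kappa+\nu-\lambda+|T|-|S|\\
&=\kappa-|S|+(t-1)(\lambda-|T|)\\
&=c_Y(X)+(t-2)(\lambda-|T|).
\end{align*}
If $X$ is sound, then $t=1$ and the inequality reads $0\le|T|-\lambda$.
\end{proof}

\subsection{Crowded families}

\begin{definition}\label{def:crowded}
Let $\cX$ be a nonempty family of disjoint groups with union $X$, and let $(S,T,\kappa,\lambda)$ be the optimal witness that our routine returns for $X$. The family $\cX$ is \emph{crowded} (relative to $Y$) if
\[
\lambda\le|T|\qquad\text{and}\qquad q(\cX)>c_Y(X).
\]
\end{definition}

This can be tested in polynomial time. By Lemma~\ref{lem:split}, the first condition holds automatically when $X$ is sound.

\begin{lemma}\label{lem:merge}
Let $\cX$ be a crowded family of sound groups that has no crowded proper subfamily. Then the union of $\cX$ is sound.
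\end{lemma}

\begin{proof}
Suppose that the union $X$ meets $t\ge2$ reference clusters $C_1,\dots,C_t$. Let $\cX_i$ consist of the groups of $\cX$ inside $C_i$. Every group is sound, so these families partition $\cX$, and $\cX_i$ has union $X\cap C_i$. This union is sound and $\cX_i$ is not crowded, so $q(\cX_i)\le c_Y(X\cap C_i)$. Now apply Lemma~\ref{lem:split} to the witness in Definition~\ref{def:crowded}, which has $\lambda\le|T|$:
\[
q(\cX)\le\sum_{i=1}^t c_Y(X\cap C_i)\le c_Y(X)+(t-2)(\lambda-|T|)\le c_Y(X).
\]
This contradicts the assumption that $\cX$ is crowded.
\end{proof}

\begin{proposition}\label{prop:crowded}
Let $\cX$ be a family of disjoint groups inside one reference cluster $C$. If $q(\cX)>|C\cap Y|$, then $\cX$ is crowded. This is always the case when $\cX$ has at least $k$ groups.
\end{proposition}

\begin{proof}
The union of $\cX$ is sound, so the first statement follows from Proposition~\ref{prop:upper}. For the second, let $v\in g\in\cX$. By Proposition~\ref{prop:demand} and \eqref{eq:active}, we have $q(g)\ge r(v)>|N_v|/k\ge|C|/k$.
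\end{proof}

\section{Clustering via Matching and Merging}\label{sec:algorithm}

\subsection{Finding a crowded family}

Consider a collection of disjoint groups. An \emph{allocation} is a choice of pairwise disjoint sets $A_g\subseteq K_g$ with $|A_g|=q(g)$, one for each group. To look for one, make $q(g)\le2n$ copies of each group $g$, join each copy to the vertices of $K_g$, and compute a maximum matching. By Hall's theorem, this gives in polynomial time either an allocation or a family $\cH$ of groups such that
\begin{equation}\label{eq:hall}
q(\cH)>|Y|,\qquad\text{where }Y=\bigcup_{g\in\cH}K_g .
\end{equation}

In the second case we search for a crowded family, and a few short lists suffice. Fix a representative vertex in each group. Two groups with representatives $u$ and $v$ are \emph{close} if
\[
|N_u\cap N_v|\ge\max\{s(u),s(v)\}.
\]
Each group is close to itself. For $g\in\cH$, the \emph{list} of $g$ consists of all groups of $\cH$ close to $g$ if there are at most $k^2$ of them. Otherwise it consists of any $k^2$ of them.

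\begin{lemma}\label{lem:find}
Suppose that all groups are sound and that $\cH$ and $Y$ satisfy \eqref{eq:hall}. Then some list contains a crowded family of at most $k$ groups.
\end{lemma}

\begin{proof}
For a reference cluster $C$, let $\cH_C$ consist of the groups of $\cH$ inside $C$. These families partition $\cH$, and the sets $C\cap Y$ partition $Y$. So by \eqref{eq:hall}, some $C$ has $q(\cH_C)>|C\cap Y|$. Fix $g\in\cH_C$ and let $v$ be its representative. Every group of $\cH_C$ is close to $g$, because $C$ lies in the neighborhoods of both representatives.

Suppose first that at most $k^2$ groups of $\cH$ are close to $g$. Then the list of $g$ contains $\cH_C$. If $\cH_C$ has at most $k$ groups, take all of them, and otherwise take any $k$ of them. This family is crowded by Proposition~\ref{prop:crowded}.

Now suppose that more than $k^2$ groups of $\cH$ are close to $g$. Let $u$ represent one of them. Since $C^*(u)\subseteq N_u$ and $|N_u\cap N_v|\ge s(u)$,
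\[
|C^*(u)\cap N_v|\ge s(u)-|N_u\setminus N_v|\ge2s(u)-|N_u|=r(u)>\frac{|N_u|}{k}\ge\frac{s(v)}{k}.
\]
The last step uses $|N_u\cap N_v|\ge s(v)$. If $C^*(u)\ne C$, then $C^*(u)\cap N_v$ lies in $N_v\setminus C$, which has at most $b(v)<s(v)$ vertices. So fewer than $k$ reference clusters other than $C$ arise in this way. The $k^2$ groups in the list of $g$ therefore lie in at most $k$ reference clusters, and some $k$ of them lie in the same one. They form a crowded family by Proposition~\ref{prop:crowded}.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}\label{alg:main}
\leavevmode\\
\textbf{Input:} A labeled complete graph, budgets $b$, and $\eps$.\\
\textbf{Output:} A clique partition, or a report that $b$ is infeasible.
\begin{enumerate}
\item Make each active vertex a group.
\item Compute the core and the demand of each group, and look for an allocation.
\item If an allocation is found, add to each set $A_g$ the members of $g$ that were allocated to no group. Return these sets as clusters, with all remaining vertices as singletons.
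\item Otherwise, obtain $\cH$ and $Y$ as in \eqref{eq:hall}, and form the lists. Among the crowded families of at most $k$ groups that lie in a single list, choose a family $\cX$ with the fewest groups.
\item If there is no such family, or if the union of $\cX$ is not a clique, report that $b$ is infeasible. Otherwise replace the groups of $\cX$ by their union and go to Step 2.
\end{enumerate}
\end{algorithm}

\subsection{Completing the proofs of Theorems~\ref{thm:main} and~\ref{thm:budgets} and Corollary~\ref{cor:relative}}

\begin{proof}[Proof of Theorem~\ref{thm:budgets}]
We run Algorithm~\ref{alg:main}. At all times the groups are cliques that partition the active vertices.

\emph{Run-time.} Every $g\in\cH$ has $K_g\subseteq Y$. By Proposition~\ref{prop:lower}, which does not use feasibility, a single such group is never crowded. So each merge reduces the number of groups, and there are at most $n$ rounds. A round has at most $n$ lists, each with at most $k^{2k}$ nonempty subfamilies of at most $k$ groups. Each test takes polynomial time, as does the rest of the round. The total is $k^{2k}n^{O(1)}=(1/\eps)^{O(1/\eps)}n^{O(1)}$.

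\emph{Reports of infeasibility are correct.} Suppose that $b$ is feasible. We show by induction that all groups are sound and that no report is made. Singletons are sound. If all groups are sound in Step 4, then $\cX$ exists by Lemma~\ref{lem:find}. Its proper subfamilies lie in the same list and are smaller, so none is crowded. By Lemma~\ref{lem:merge}, the union of $\cX$ is sound. In particular it is a clique, and the algorithm merges $\cX$ and continues.

\emph{A returned partition has the stated guarantee.} The sets in Step 3 are disjoint. The cluster built for $g$ lies in $K_g$, because $g\subseteq K_g$. So it is a clique, and it has at least $q(g)$ vertices.

An inactive vertex satisfies (a). An active vertex $w$ is either allocated to some group or added to the cluster of its own group. In both cases it lies in the cluster built for some group $g$, and so $w\in K_g\subseteq\Gamma(g)$. Take any $v\in g$. Then $v\in N_w$, and $|N_v|>2b(v)$ because $v$ is active. By Proposition~\ref{prop:demand},
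\begin{align*}
y(w)\le|N_w|-q(g)&\le|N_w|-\max\{s(w)-b(v),\ r(v)\}\\
&=\min\{b(w)+b(v),\ 2b(v)+|N_w|-|N_v|\}.
\end{align*}
This is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\OPT$ be the optimal value. For $D=0,1,\dots,n-1$ in turn, apply Theorem~\ref{thm:budgets} with $b(v)=\min\{D,|N_v|\}$ for $v\in R$ and $b(v)=|N_v|$ for $v\notin R$. Stop at the first $D$ for which a partition is returned. The budgets are feasible for $D=\OPT$, so we stop with $D\le\OPT$.

Let $w\in R$. In case (a), $y(w)\le(2+\eps)D$. In case (b), the vertex $v$ has $|N_v|>2b(v)$, so $v\in R$. Then $y(w)\le b(w)+b(v)\le2D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
The optimal value is a fraction $i/j$ with $0\le i<j\le n$. Try these fractions $\beta$ in increasing order, with $b(v)=\lfloor\beta|N_v|\rfloor$ for $v\in R$ and $b(v)=|N_v|$ for $v\notin R$. The first $\beta$ for which a partition is returned is at most the optimum. It suffices to show that $y(w)\le(2+\eps)\beta|N_w|$ for each $w\in R$.

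This is immediate if $\beta\ge1/2$ or if (a) holds. So assume that $\beta<1/2$ and that (b) holds. As before, $v\in R$. If $|N_v|\le|N_w|$, then $y(w)\le b(w)+b(v)\le2\beta|N_w|$. If $|N_v|>|N_w|$, then
\[
y(w)\le2b(v)+|N_w|-|N_v|\le|N_w|-(1-2\beta)|N_v|\le2\beta|N_w|.\qedhere
\]
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $H$ be an instance of Vertex Cover with $h$ vertices and optimum $\tau$. Add a set $R$ of $h^{\lceil1/\eta\rceil}$ new vertices, and protect exactly these. Then $h\le n^\eta$ vertices are unprotected. Label the edges of $H$ negative and all other pairs positive.

Form one cluster from $R$ and a maximum independent set of $H$, and leave the other vertices as singletons. This clique partition has objective value $\tau$. Conversely, take any clique partition and any $z\in R$. The vertices of $H$ outside the cluster of $z$ form a vertex cover of size at most $y(z)$. So an $\alpha$-approximate partition gives a vertex cover of size at most $\alpha\tau$.
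\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $V=R\cup Q$, where $R=\{v_1,\dots,v_m\}$ and $Q=\{0,1\}^m$. Pairs inside $R$ and pairs inside $Q$ are positive. The pair $(v_i,w)$ with $w\in Q$ is positive exactly when $w_i=1$.

Give length $2/3$ to all pairs inside $R$ or inside $Q$. Between $R$ and $Q$, give length $1/3$ to positive pairs and length $1$ to negative pairs. Every triangle either has three sides of length $2/3$, or has one side of length $2/3$ and two sides with lengths in $\{1/3,1\}$. So the triangle inequality holds, and the LP value is at most $2^{m-1}/3+2(m-1)/3$.

Now take any clique partition. A cluster with at least $\sqrt m$ vertices of $R$ has at most $2^{m-\sqrt m}\le2^m/\sqrt m$ vertices of $Q$. If there is no such cluster, then more than $\sqrt m$ clusters meet $R$, and again one of them has at most $2^m/\sqrt m$ vertices of $Q$. In either case some $v_i$ has $y(v_i)\ge2^{m-1}-2^m/\sqrt m$. The ratio of the two bounds tends to $3$.

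For $R=V$, let the positive edges form $K_{m,m}$. Giving them length $1/2$ is feasible and has value $m/2$. Cliques have at most two vertices, so $\OPT\ge m-1$.
\end{proof}

\section{Conclusion}

For Min Max cluster deletion, common neighborhoods of a few groups at a time give a better guarantee than comparison with the metric LP can. They lead to ratio $2+\eps$, which matches the barrier that a single protected vertex already presents.

Several questions remain. Is there a ratio below $2$ when every vertex is protected? Can one guarantee $y(w)\le(2+\eps)b(w)$ for arbitrary feasible budgets, without reference to a neighbor's budget as in Theorem~\ref{thm:budgets}(b)? Finally, Lemma~\ref{lem:split} uses the fact that a cluster lies inside the neighborhood of each of its members. This fails when negative edges are soft, and we do not know whether ratio $2+\eps$ is attainable there.

\end{document}
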